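\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\title{\textbf{Agnostic Online Learning of Halfspaces in Time $2^{\tilde O(n^{3/4})}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online agnostic boosting reduces regret minimization to the design of a weak online learner. We construct such a learner for halfspaces over $\{\pm1\}^n$, with no assumption on the inputs, the labels or the weights. For every fixed $\eps>0$, the resulting algorithm spends time $2^{\tO(n^{3/4})}$ per round and has regret $\eps T+2^{\tO(n^{3/4})}$. The same holds for arbitrary Boolean functions of a fixed number of halfspaces. The best previous running time we have found is the trivial $2^{O(n)}$ for adversarial sequences, and $2^{O(n/\log\log n)}$ for independent examples.

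The algorithm uses online convex optimization to split an arbitrary sequence into blocks whose low-order statistics are controlled. On such a block, it lists a few low-dimensional subspaces that approximate every direction in which the data has small margin.
\end{abstract}

\section{Introduction}

Brukhim, Chen, Hazan and Moran~\cite{BCHM} showed that boosting works in online learning without any realizability assumption. A learner that earns a small fraction of the best expert's correlation can be converted into one that earns nearly all of it. This moves the computational difficulty into the weak learner, and leaves the question of which classes have one.

We study this question for halfspaces over the Boolean cube. When some halfspace is always correct, polynomial time and polynomially many mistakes suffice~\cite{MT}. With arbitrary labels, polynomial time is ruled out under an assumption on refuting random XOR formulas, even for independent examples~\cite{Daniely}. At the other extreme, treating each of the $2^n$ inputs separately gives low regret after $2^{O(n)}$ rounds. We ask whether the exponent can be reduced by a power of $n$.

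\paragraph{Why Is the Online Problem Hard?}
Polynomials approximate a halfspace well on points of large margin, but on the cube the margin can be as small as $2^{-\Theta(n\log n)}$. A statistical learner can look at its sample and change coordinates to improve the margin of some points. An online learner must fix its coordinates before seeing the points, and the adversary may then move elsewhere. Arbitrary labels add a second obstacle: all of the correlation with the best halfspace may lie on the points whose margin remains small.

\subsection{Main Results}

In round $t$ the adversary picks $(x_t,y_t)\in\{\pm1\}^n\times\{\pm1\}$. The learner sees $x_t$, predicts $\hat y_t\in\{\pm1\}$, and then sees $y_t$. Let $\mathcal H_{n,k}$ be the class of functions $g(h_1,\dots,h_k)$, where the $h_i$ are arbitrary halfspaces and $g:\{\pm1\}^k\to\{\pm1\}$ is arbitrary.

\begin{theorem}[Agnostic Online Learning of Halfspaces]\label{thm:main}
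There is an absolute constant $C$ with the following property. Let $n\ge2$, $k\ge1$, $\eps\in(0,1/2]$, and
\[
\tau=\exp\Bigl(n^{3/4}\,\bigl(k\log_2 n/\eps\bigr)^{C}\Bigr).
\]
There is a randomized online algorithm that runs in time $\tau$ per round and satisfies, for every $T$ and every adaptive adversary,
\[
\E\Bigl[\max_{h\in\mathcal H_{n,k}}\sum_{t=1}^T h(x_t)y_t-\sum_{t=1}^T\hat y_ty_t\Bigr]\le\eps T+\tau .
\]
\end{theorem}

The learner is improper. The bound remains $2^{n^{1-\Omega(1)}}$ when $k/\eps$ is a small power of $n$. Inputs with $b$-bit coordinates are covered with $n$ replaced by $nb$, since a linear function of the coordinates is linear in their bits. By online-to-batch conversion, the theorem also gives a distribution-free agnostic PAC learner.

We count arithmetic operations on real numbers. Standard numerical primitives in dimension $\mathrm{poly}(n)$ are charged $\mathrm{poly}(n)$ time. These are eigendecomposition, Gaussian sampling, projection onto an explicit semidefinite set, and evaluation of the derivatives of one fixed entire function.

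\paragraph{An Outline of the Approach.}
Call a direction $w$ flat for a set of points if $|\ip wx|$ is small on an $\eps$ fraction of them. Flat directions of large norm are what defeats polynomial approximation. We show that the learner can afford to enumerate them.

First, a tree of online tests routes each point either to an ellipsoid of much smaller volume or to a block with controlled statistics. Integrality bounds how often the volume can shrink.

Second, on such a block, a very noisy copy of a flat direction can be denoised. A noisy copy has a short description, so we can try all of them. Each denoising step recovers one more bit of $w$. There may be $n\log n$ bits, which is too many to pay for separately. We charge each step to the fraction of points at the corresponding scale, and cross nearly empty ranges of scales by a search that needs no description.

Third, a subspace close to $w$, computed from one block, provides polynomial approximations on almost all later blocks.

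\subsection{Related Work}

Ben-David, P\'al and Shalev-Shwartz~\cite{BPS} characterized agnostic online learnability, with algorithms that take exponential time for halfspaces. Polynomial and kernel regression learn halfspaces agnostically under distributional or margin assumptions~\cite{KKMS,SSS}. Our last step is regression of this kind.

The closest works concern independent examples. Alman, Patel and Servedio~\cite{APS} learn functions of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$ in the realizable case. They combine Forster's transform~\cite{Forster} with guessing a vector that is weakly correlated with the target. Esfandiari and Hajiaghayi~\cite{EH} learn compositions of halfspaces on the cube agnostically in time $2^{O(n/\log\log n)}$, using block elimination and agnostic boosting in the spirit of~\cite{KMV}. Their result allows larger $k$ and smaller $\eps$ than ours. Efficient statistical learning does not imply efficient online learning in general~\cite{Blum}.

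Several of our ingredients have earlier sources.
\begin{itemize}
\item Rescaling data to gain margin goes back to~\cite{BFKV}. Passing to a structured subset at subexponential cost is the method of~\cite{Lovett,BKS}.
\item Scoring points against an online-learned semidefinite matrix is used in robust statistics~\cite{DHL}. Potentials that combine volume with a lattice determinant appear in cutting-plane methods~\cite{Jiang}.
\item Our charts are barycentric spanners~\cite{AK}. The denoising step measures the failure of Stein's identity~\cite{Stein}, using a Poisson estimator as in~\cite{BPRF}.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:boost} derives Theorem~\ref{thm:main} from an online feature map. Section~\ref{sec:route} describes the routing tree, Section~\ref{sec:list} lists the flat directions, and Section~\ref{sec:features} constructs the features. Three elementary lemmas are proved in the Appendix.

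\section{From Online Features to Low Regret}\label{sec:boost}

We append a constant coordinate to the inputs and count it in $n$. Every halfspace is then $\sign\ip wx$ for a vector of norm $2^{O(n\log n)}$ with $|\ip wx|\ge1$ on all inputs~\cite{Muroga}. The notation $\tO$ hides factors $(\log n/\eps)^{O(1)}$. Throughout,
\[
\kappa=n^{1/4},\qquad L=n^2,\qquad Q=\text{the least power of two that is at least }n^{10}.
\]
Except in Section~\ref{sec:proofmain}, we assume that $n$ exceeds an absolute constant and that $\eps\ge1/\kappa$.

\subsection{A Weak Learner for Halfspaces}

The following proposition is the technical core of the paper. It does not involve labels.

\begin{proposition}[Online Features]\label{prop:features}
There are $N,W,T_0=\exp(\tO(\kappa^3))$ such that the following holds for $T_0\le T\le2^n$. A randomized algorithm reads an adaptively chosen sequence $x_1,\dots,x_T$, and after reading $x_t$ it outputs $\phi_t\in[-1,1]^N$ in time $\exp(\tO(\kappa^3))\,\mathrm{poly}(T)$. With probability at least $1-2^{-n}$, for every halfspace $h$ there is a vector $\lambda$ with
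\[
\|\lambda\|_1\le W,\qquad \max_t|\ip\lambda{\phi_t}|\le1,\qquad\sum_{t=1}^T\bigl|\ip\lambda{\phi_t}-h(x_t)\bigr|\le3\eps T .
\]
\end{proposition}

Run Hedge~\cite{CL} over the $2N$ experts $\pm\phi_{t,i}$, and predict a random sign whose mean is their weighted average. On the event of the proposition, every halfspace satisfies
\[
\sum_t h(x_t)y_t\le W\max_i\Bigl|\sum_t\phi_{t,i}\,y_t\Bigr|+3\eps T.
\]
Hence the expected gain of Hedge is at least $\gamma\max_h\E\sum_th(x_t)y_t-R$, where
\[
\gamma=1/W,\qquad R=4\eps T/W+\sqrt{2T\ln(2N)}.
\]
This is the weak learning condition of~\cite{BCHM} at horizon $T$. Their booster, given $N'$ copies of such a learner, has expected regret $R/\gamma+O(T/(\gamma\sqrt{N'}))$. This is $O(\eps T)$ when $N'\ge W^2/\eps^2$ and $T\ge W^2\ln(2N)/\eps^2$.

Because our weak learner comes with explicit features, the boosting step can also be carried out by a single convex optimizer. We use that form below, since it handles adaptive adversaries directly.

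\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Apply Proposition~\ref{prop:features} with accuracy $\eps'=\eps/(6k)$, and take all products of at most $k$ features. The multilinear extension of $g$ has coefficient sum at most $2^k$, and it is $1$-Lipschitz in each coordinate on $[-1,1]^k$. So every $h\in\mathcal H_{n,k}$ is approximated, with total error at most $\eps T/2$, by a combination of $\bar N=(N+1)^k$ features $\bar\phi_t$ with $\ell_1$ norm at most $\bar W=(2W)^k$.

Run online gradient descent~\cite{Zinkevich} on the losses $|\ip\lambda{\bar\phi_t}-y_t|$ over the Euclidean ball of radius $\bar W$. Predict a random sign whose mean is $\ip{\lambda_t}{\bar\phi_t}$ clipped to $[-1,1]$. The conditional expectation of $1-\hat y_ty_t$ is at most the loss of $\lambda_t$. The approximant of $h$ has total loss at most $\sum_t(1-h(x_t)y_t)+\eps T/2$. Including the failure event, the expected regret is at most
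\[
\eps T/2+O\bigl(\bar W\sqrt{\bar NT}\bigr)+2^{1-n}T.
\]
This is at most $\eps T$ for a horizon $T=T_1\ge T_0$ with $\log T_1=n^{3/4}(k\log_2 n/\eps)^{O(1)}$. Restart every $T_1$ rounds. The last, incomplete run contributes at most $2T_1$.

We assumed that $n$ is large, $\eps'\ge1/\kappa$ and $T_1\le2^n$. If one of these fails, then $n\le n^{3/4}(k\log_2n/\eps)^{O(1)}$. In that case the same argument applies to the $2^n$ indicator features of the inputs, which represent every $h$ exactly. \qed

\section{Regular Blocks via Regret Minimization}\label{sec:route}

Write $M_x=xx^\top-I$ and $\chi=1025\ln n$. A \emph{slab} is a set $\{x:|\ip vx|\le t\}$.

\begin{definition}[Regular Block]\label{def:regular}
Let $\mu$ be the uniform distribution on a finite multiset in $\R^d$, where $d\le n$ and all points have $\|x\|^2\le n$. Let $X$ be a sample of $Q$ of its points. The block is \textbf{regular} if:
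\begin{itemize}
\item[(R1)] $\E\ip\Delta{M_x}^2\le\chi\,(\kappa\|\Delta\|_F^2+\kappa^2\|\Delta\|_\op^2)$ for every symmetric matrix $\Delta$.
\item[(R2)] $\Pr[\ip x{x'}^2\ge4\ell\kappa n]\le2Q^{-\ell}$ for every integer $\ell\ge1$, where $x,x'\sim\mu$ are independent.
\item[(R3)] For every intersection of at most $n+1$ slabs, its mass and its frequency in $X$ differ by at most $n^{-3}$.
\end{itemize}
\end{definition}

\subsection{The Routing Tree}

Each node of the tree has a positive definite quadratic form $P$ on a subspace of $\R^n$. Every point that reaches the node lies in this subspace and has $P(x)\le1$. The root has $P(x)=\|x\|^2/n$.

A node works in \emph{phases}. During a phase, the span $H$ of the points that have reached the node is fixed. With $d=\dim H$, we identify $H$ with $\R^d$ so that $\|x\|^2=d\cdot P(x)\le d$. All vectors and matrices of a phase are written in these coordinates.

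A \emph{cut of level $\ell$} is a symmetric matrix $\Delta$ with $\|\Delta\|_\op\le1/2$. It \emph{catches} $x$ if
\[
\ip\Delta{M_x}-\|\Delta\|_F^2\ge\ell\kappa .
\]
Put $t=\tr\Delta+\|\Delta\|_F^2+\ell\kappa$. The child attached to the cut has the form
\[
P'(x)=\frac{x^\top(I-\Delta)x}{d-t}\qquad\text{on }H .
\]
A caught point satisfies $x^\top\Delta x\ge t$, and so $P'(x)\le1$.

\begin{algorithm}[H]
\caption{Processing a point $x$ at a node}\label{alg:route}
\begin{algorithmic}[1]
\IF{$x\notin H$}
\STATE Enlarge $H$ to contain $x$, \emph{drop} $x$, and start a new phase with no cuts and no blocks.
\ELSIF{a cut of the current phase catches $x$}
\STATE Pass $x$ to the child of the first such cut.
\ELSE
\STATE Append $x$ to the current block. We say that $x$ \emph{stays}.
\ENDIF
\end{algorithmic}
\end{algorithm}

The first $Q$ blocks of a phase have length $M_0=Q^{\lceil\kappa^3\rceil}$. The next $Q$ have length $2M_0$, and the length keeps doubling every $Q$ blocks. For each $1\le\ell\le\kappa^3$, a block is divided into $Q^\ell$ consecutive \emph{$\ell$-pieces} of equal length. Cuts and samples are created by three rules.

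\paragraph{Quadratic cuts.}
Let $\mathcal C$ be the set of second-moment operators $\rho=\E[\Delta\otimes\Delta]$ of random symmetric matrices with $\E\|\Delta\|_F^2\le\kappa$ and $\E\Delta^2\preceq I$. This is the positive semidefinite cone intersected with linear matrix inequalities. Write $\rho(x)=\E\ip\Delta{M_x}^2$, which is linear in $\rho$.

In each block, run online gradient ascent over $\mathcal C$ for $Q$ steps. The gain in step $i$ is the average of $\rho(x)$ over the $i$th $1$-piece. Before that piece starts, draw $Q$ centered Gaussian matrices whose covariance is the current iterate $\rho_i$, and divide them by $8\sqrt{\ln n}$. Those with operator norm at most $1/2$ become cuts of level $1$.

\paragraph{Neighbor cuts.}
When an $\ell$-piece is complete, draw $Q^{\ell+1}$ uniform points from it. Each drawn point $x'$ gives the cut $x'x'^\top/(2n)$ of level $\ell$.

\paragraph{Samples.}
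When a block is complete, draw its sample $X$ of $Q$ uniform points.

\begin{proposition}[Routing]\label{prop:route}
Run the tree on at most $2^n$ adaptively chosen inputs.
\begin{itemize}
\item[(a)] The nodes that receive a point have addresses in a fixed set of size $\exp(O(\kappa^3\log^2n))$.
\item[(b)] In the coordinates of any phase, the functional $\ip w\cdot$ has norm at most $2^{O(n\log n)}\|w\|$.
\item[(c)] With probability at least $1-2^{-n}$, every complete block is regular.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Depth.} Consider a cut that catches a point. Then $-d/2\le t\le d/2$, so $P/3\le P'\le3P$ on $H$. Since $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$,
\begin{equation}\label{eq:gain}
\ln\frac{\det P'}{\det P|_H}=\ln\det(I-\Delta)-d\ln(1-t/d)\ge-\tr\Delta-\|\Delta\|_F^2+t=\ell\kappa .
\end{equation}
For a phase, let $\Psi$ be the least logarithm of the $P$-Gram determinant of a basis of $H$ made of points of $\{\pm1\}^n$. The points that reached the node contain such a basis, so $\Psi\le0$ by Hadamard's inequality. At the root $\Psi\ge-n\ln n$, because a nonzero integer Gram determinant is at least $1$.

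Take a phase of the child, with span $H'\subseteq H$ of dimension $d'$ and potential $\Psi'$. Extend its minimizing basis to a basis of $H$ by $d-d'$ points that reached the parent. Each of them has $P'\le3$. By~\eqref{eq:gain},
\[
\Psi+\ell\kappa\le\Psi'+(d-d')\ln3 .
\]
So the levels along any path sum to at most $(n\ln n+n\ln3)/\kappa\le2\kappa^3\ln n$.

A node has at most $n$ phases, and a phase has at most $(n+1)Q$ blocks. A block creates at most $2Q^{3\ell}$ cuts of level $\ell$. An edge of level $\ell$ can therefore be named in at most $Q^{5\ell}$ ways, which gives (a). Part (b) follows from $P'\ge P/3$ and the bound on the depth.

\emph{Property (R1).} Fix an input $x$ with $\rho_i(x)\ge1024\kappa^2\ln n$, and let $\Delta$ be Gaussian with covariance $\rho_i$. We use three estimates.
\begin{itemize}
\item The bound for matrix Gaussian series~\cite{Tropp} gives $\Pr[\|\Delta\|_\op\ge z]\le2de^{-z^2/2}$. We take $z=4\sqrt{\ln n}$.
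\item Markov's inequality gives $\Pr[\|\Delta\|_F^2\ge10\kappa]\le0.1$.
\item With probability at least $0.3$, we have $\ip\Delta{M_x}\ge\frac12\sqrt{\rho_i(x)}$.
\end{itemize}
So with probability at least $0.1$, the matrix $\Delta/(8\sqrt{\ln n})$ is a cut that catches $x$. Except with probability $2^n0.9^Q$, every point that stays in piece $i$ has $\rho_i(x)<1024\kappa^2\ln n$.

The gradients have norm at most $n^2$, and $\mathcal C$ has diameter at most $2\kappa$. The average regret is therefore $O(\kappa n^2/\sqrt Q)\le1$~\cite{Zinkevich}. If $\|\Delta\|_F^2\le\kappa$ and $\|\Delta\|_\op\le1$, then $\Delta\otimes\Delta\in\mathcal C$, and so $\E\ip\Delta{M_x}^2\le\chi\kappa^2$. Rescaling gives (R1).

\emph{Property (R2).} Call $x,x'$ neighbors if $\ip x{x'}^2\ge4\ell\kappa n$. This is impossible for $\ell>\kappa^3$. The cut made from $x'$ catches its neighbors, because $2\ell\kappa-\frac12-\frac14\ge\ell\kappa$. Except with probability $2^ne^{-Q}$, every input that neighbors a $Q^{-\ell}$ fraction of a complete $\ell$-piece is caught from then on. Pairs from different pieces thus contribute at most $Q^{-\ell}$ to the probability in (R2). Pairs from the same piece contribute at most another $Q^{-\ell}$.

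\emph{Property (R3).} Halfspaces cut out $2^{O(n^2)}$ subsets of the cube, so there are $2^{O(n^3)}$ sets to consider. By Hoeffding's inequality, the sample fails with probability at most $2^{O(n^3)}e^{-2n^4}$.

These failure bounds hold conditionally on the past, and each covers all future inputs. The rules are invoked at most $2^n\mathrm{poly}(n)$ times, so a union bound gives (c).
\end{proof}

\section{Listing the Flat Directions}\label{sec:list}

Fix a regular block $(\mu,X)$. Let $\delta=\eps/(12C_f)$, where $C_f\ge1$ is the absolute constant of Lemma~\ref{lem:f}. Call $w\in\R^d$ \textbf{flat} if
\[
\|w\|\le2^L\qquad\text{and}\qquad\mu\bigl(|\ip wx|\le\delta/2\bigr)\ge\eps .
\]
If $w$ is flat, then so is $w/2$.

\begin{proposition}[List of Subspaces]\label{prop:list}
In time $\exp(\tO(\kappa^3))$ times the length of the block, one can compute a list of $\exp(\tO(\kappa^3))$ subspaces of dimension $\tO(\kappa)$, such that every flat vector is within distance $1$ of one of them.
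\end{proposition}

\subsection{Moments and Charts}

Let $U$ be the span of the eigenvectors of $\E\,xx^\top$ with eigenvalue above $2$. Put $u=2\sqrt{\kappa n}=2\kappa^{5/2}$, and write $s=\ip x{x'}$ for independent $x,x'\sim\mu$. Norms of tensors are Euclidean.

\begin{lemma}\label{lem:moments}
For every real function $\varphi$ on the block and every set $A$ of positive mass:
\begin{itemize}
\item[(a)] $\|\E\,\varphi M_x\|_F^2\le2\chi\kappa^2\,\E\varphi^2$.
\item[(b)] $\|\E\,\varphi\,x^{\otimes3}\|^2\le8\chi\kappa^6\,\E\varphi^2$.
\item[(c)] $\|\E\,\varphi\,x^{\otimes(j+1)}\|^2\le6\chi nu^{j-1}\E\varphi^2+\|\varphi\|_\infty^2\,\E\bigl[|s|^{j+1}\one_{|s|\ge u}\bigr]$ for $j\ge1$.
\item[(d)] $\dim U\le2\chi\kappa$, and $\E[\one_Axx^\top]$ has at most $8\chi\kappa/\mu(A)$ eigenvalues below $\mu(A)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Cauchy--Schwarz and (R1) with $\Delta=\E\,\varphi M_x$. It follows that
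\begin{equation}\label{eq:second}
\|\E\,\varphi\,xx^\top\|_F^2\le4\chi\kappa^2\,\E\varphi^2+2n(\E\varphi)^2 .
\end{equation}
For (b), apply~\eqref{eq:second} to $\varphi(x)x_i$ and sum over the coordinates $i$. The result is at most $4\chi\kappa^2n\,\E\varphi^2+2n\|\E\,\varphi x\|^2$. Moreover $\|\E\,\varphi x\|^2\le\|\E\,xx^\top\|_\op\,\E\varphi^2\le(1+\sqrt{2\chi}\,\kappa)\E\varphi^2$, by (a) for the constant function.

The left side of (c) equals $\E[\varphi(x)\varphi(x')s^{j+1}]$. Pairs with $|s|<u$ contribute at most $u^{j-1}\|\E\,|\varphi|xx^\top\|_F^2$, which we bound by~\eqref{eq:second}.

For (d), let $\Delta$ be the projection onto the eigenvectors in question, and let $r$ be its rank. In the first case $\E\ip\Delta{M_x}\ge r$, so $r^2\le\chi(\kappa r+\kappa^2)$. In the second case $|\E\,\one_A\ip\Delta{M_x}|\ge r\mu(A)/2$, so $r^2\mu(A)/4\le\chi(\kappa r+\kappa^2)$. The bounds follow by considering $r<\kappa$ and $r\ge\kappa$ separately.
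\end{proof}

Let $V$ be a subspace of dimension $\nu$, with orthogonal projection $\pi_V$. A \emph{chart} of $V$ consists of \emph{anchors} $a_1,\dots,a_\nu$ of norm at most $\sqrt n$ whose projections form a basis of $V$. Every $x$ can be written uniquely as
\[
x=\sum_ic_i(x)a_i+y(x),\qquad y(x)\perp V .
\]
The \emph{domain} of the chart is $A=\{x:\max_i|c_i(x)|\le2\}$, an intersection of $\nu$ slabs. The chart is \emph{valid for $w$} if $|\ip w{a_i}|\le1$ for all $i$. The \emph{default} chart is a fixed orthonormal basis of $V$ scaled by $2^{-L}$. It is valid whenever $\|w\|\le2^L$.

\begin{lemma}\label{lem:chart}
Let $\|w\|\le2^L$, and consider only points with $\|x\|^2\le n$.
\begin{itemize}
\item[(a)] If $|\ip wx|\le1$ and $x$ lies outside the domain of a valid chart, then $x$ can be swapped for an anchor, giving another valid chart. Starting from the default chart, at most $2n^3$ such swaps occur.
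\item[(b)] If the chart is valid and $\dist(w,V)\le1$, then $|\ip wx|\le5(\nu+1)\sqrt n\le n^2$ on its domain.
\item[(c)] Some valid chart, whose anchors are default vectors or points of $X$, has a domain that contains all of $\{|\ip wx|\le1\}$ except for mass $2n^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), swap $x$ for an anchor with $|c_i(x)|>2$. This at least doubles the volume spanned by the projected anchors. That volume starts at $2^{-L\nu}$ and never exceeds $n^{\nu/2}$. For (b), use $\|y(x)\|\le(2\nu+1)\sqrt n$ and
\begin{equation}\label{eq:chart}
\ip wx=\sum_ic_i(x)\ip w{a_i}+\ip{w-\pi_Vw}{y(x)} .
\end{equation}
For (c), swap in points of $X$ for as long as possible. Then apply (R3) to the slab $\{|\ip wx|\le1\}$ and to its intersection with the domain.
\end{proof}

\subsection{Denoising a Flat Direction}

The cost of a denoising step depends on the mass at the current scale,
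\[
p(w)=\mu\bigl(\delta/4<|\ip wx|\le n^2\bigr).
\]
Let $\Gamma=C_1\chi/\eps^2$ for a large absolute constant $C_1$, and put
\[
m(w)=\bigl\lceil\Gamma\bigl(5\kappa^2+6\kappa^3p(w)/\delta^2\bigr)\bigr\rceil=\tO\bigl(\kappa^2+\kappa^3p(w)\bigr).
\]

\begin{lemma}[Denoising]\label{lem:denoise}
Given $V\supseteq U$ of dimension $\nu$ and an integer $m\ge1$, one can compute a list $\mathcal N_m(V)$ of $n^{O(\nu+m)}$ subspaces, in time $n^{O(\nu+m)}$ times the length of the block. Each contains $V$ and has dimension at most $\nu+2$. If $w$ is flat, $\dist(w,V)\le1$ and $m\ge m(w)$, then $\dist(2w,V')\le1$ for some $V'\in\mathcal N_m(V)$.
\end{lemma}

\begin{proof}
We construct $V'$ from $w$ through choices that have $n^{O(\nu+m)}$ possible values in total. The list tries them all. Write $r=w-\pi_Vw$, so that $\|r\|\le1$.

\emph{The part of $w$ in $V$.} Choose the chart of Lemma~\ref{lem:chart}(c), with domain $A$. The numbers $\ip{\pi_Vw}{a_i}$ have magnitude at most $1+\sqrt n$. Round them to multiples $t_i$ of $\delta/(8n)$, and set
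\[
a(x)=\sum_ic_i(x)t_i,\qquad Z(x)=a(x)+\ip rx .
\]
On $A$ we have $|Z-\ip wx|\le\delta/4$. The function $a$ is known from the choices made so far.

\emph{The scale.} Among $\delta,2\delta,4\delta,\dots$, let $\theta\le\sqrt\kappa$ be the largest value with
\begin{equation}\label{eq:theta}
\E\bigl[\one_A\min(Z^2,\theta^2)\bigr]\le\delta^2 .
\end{equation}
If $2\theta>\sqrt\kappa$, then $\theta^{-2}\le4/\kappa$. Otherwise~\eqref{eq:theta} fails at $2\theta$, which gives $\delta^2<\delta^2/4+4\theta^2p(w)$ by Lemma~\ref{lem:chart}(b). In both cases,
\begin{equation}\label{eq:m}
\theta^2m\ge\Gamma\kappa^3\qquad\text{and}\qquad m\ge\Gamma\kappa^2 .
\end{equation}

Let $f_\theta(z)=\theta f(z/\theta)$, with $f$ from Lemma~\ref{lem:f}, and let $\varphi_j=\one_Af_\theta^{(j)}(Z)$. That lemma and~\eqref{eq:theta} give
\begin{equation}\label{eq:phi}
\E\varphi_j^2\le C_f^2\delta^2\theta^{-2j}\quad(j=0,2,3,4),\qquad\|\varphi_j\|_\infty^2\le3\cdot4^j\theta^{2-2j}\quad(j\ge1).
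\end{equation}
We have $\varphi_1\ge0$ everywhere, and $\varphi_1\ge4/5$ on $A\cap\{|\ip wx|\le\delta/2\}$. Since $w$ is flat,
\[
\alpha:=\E\varphi_1\ge\eps/2 .
\]
In contrast, the vector $b=\E\,\varphi_0x$ is short outside $V$. Since $V\supseteq U$, Cauchy--Schwarz gives
\begin{equation}\label{eq:bias}
\|b-\pi_Vb\|\le\sqrt{2\,\E\varphi_0^2}\le\sqrt2\,C_f\delta\le\alpha/4 .
\end{equation}
So $\alpha r-b$ is a good approximation to $\alpha r$, modulo $V$. For Gaussian data, Stein's identity would make the corresponding difference vanish. We now estimate it from a noisy copy of $r$.

\emph{The estimator.} By Lemma~\ref{lem:poisson}, there is a random vector $g$ with $\E g=r$ and $\E gg^\top=3I$, supported on a fixed set of size $O(n^2)$. Draw $K\sim\mathrm{Poisson}(m)$ independent copies $g_1,\dots,g_K$. With $e_i$ denoting the elementary symmetric polynomials, set
\[
\hat r=\frac1m\sum_{l=1}^Kg_l,\qquad
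\hat b=\E_{x\sim\mu}\Bigl[\one_A\,x\sum_{i=0}^K\frac{f_\theta^{(i)}(a(x))}{m^i}\,e_i\bigl(\ip{g_1}x,\dots,\ip{g_K}x\bigr)\Bigr].
\]
Let $V'=V+\mathrm{span}(\hat r,\hat b)$ and $v=\alpha\hat r-\hat b$. Apply Lemma~\ref{lem:poisson} to the functions $z\mapsto f_\theta(a(x)+z)$ at the points $x$, and to $z\mapsto z$ at the coordinate vectors. It gives $\E v=\alpha r-b$ and
\begin{equation}\label{eq:var}
\E\|v-\E v\|^2=\frac3m\,\|\E\,\varphi_1M_x\|_F^2+\sum_{j\ge2}\frac{(3/m)^j}{j!}\,\bigl\|\E\,\varphi_jx^{\otimes(j+1)}\bigr\|^2 .
\end{equation}
The subtraction of $\alpha\hat r$ is what replaces $xx^\top$ by $M_x$ in the first term.

\emph{The variance.} We bound~\eqref{eq:var} using Lemma~\ref{lem:moments}, \eqref{eq:m} and~\eqref{eq:phi}.
\begin{itemize}
\item The first term is $O(\chi\kappa^2/m)=O(\chi/\Gamma)$, by part (a).
\item The term $j=2$ is $O(\chi\kappa^6/(\theta^2m)^2)=O(\chi/\Gamma)$, by part (b).
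\item For $j=3,4$ we have $nu^{j-1}\le8\kappa^{3j}$. So the first summand in part (c) contributes $O(\chi/\Gamma)$.
\item For $j\ge5$ we have $\theta^2nu^{j-1}\le2^j\kappa^{5(j+1)/2}\le2^j\kappa^{3j}$. So the first summand contributes $O(\chi(24/\Gamma)^j/j!)$, and these terms sum to $O(\chi/\Gamma)$.
\end{itemize}
The second summands in part (c) contribute in total at most
\[
3\theta^2\,\E\Bigl[|s|\,e^{12|s|/(\theta^2m)}\one_{|s|\ge u}\Bigr]\le3\kappa n\sum_{\ell\ge1}e^\ell\cdot2Q^{-\ell}=O(n^{-8}).
\]
Here we used (R2), and the fact that $s^2<(\ell+1)u^2$ implies $|s|/\kappa^3\le\ell$. For large $C_1$, the variance is therefore at most $\eps^2/256\le\alpha^2/64$.

By Markov's inequality, some outcome has both $K\le4m$ and $\|v-\E v\|\le\alpha/4$. For this outcome, \eqref{eq:bias} shows that $r-v/\alpha$ is within distance $1/2$ of $V$. Hence $\dist(w,V')\le1/2$.

The subspace $V'$ is determined by the anchors, the numbers $t_i$, the scale $\theta$, and the vectors $g_1,\dots,g_K$. These have $n^{O(\nu+m)}$ possible values.
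\end{proof}

\subsection{Skipping Empty Scales}

Every denoising step multiplies the length of the list, even when $p(w)=0$. The next lemma crosses a nearly empty range of scales with a single subspace. It uses denoising only as a search procedure. Put
\[
D=\lceil32\chi\kappa/\eps\rceil,\qquad\beta=\frac{\eps}{12(D+1)},\qquad\sigma=\lceil\log_2n\rceil .
\]

\begin{lemma}[Skipping]\label{lem:skip}
Let $A$ be the domain of a chart, with $\mu(A)\ge\eps/2$. In time $\exp(\tO(\kappa^3))$ times the length of the block, one can compute a subspace $V(A)\supseteq U$ of dimension at most $D+\dim U$ with the following property. Every flat $w$ with $\mu(A\cap\{|\ip wx|>1\})\le\beta$ satisfies $\dist(w,V(A))\le n^5+1$.
\end{lemma}

\begin{proof}
Call $v$ \emph{admissible} if $\|v\|_\infty\le2^L$ and at most a $2\beta$ fraction of $X$ lies in $A\cap\{|\ip vx|>n\}$. By (R3), the latter set then has mass at most $3\beta$.

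\emph{Admissible vectors lie near a small subspace.} We claim that any finite set $\mathcal S$ of admissible vectors lies within distance $n^3$ of a subspace $V_{\mathcal S}$ of dimension at most $D$. If $\mathcal S$ has rank at most $D$, take its span. Otherwise choose $v_0,\dots,v_D\in\mathcal S$ spanning the largest volume.

On a set $A'\subseteq A$ of mass at least $\eps/2-3(D+1)\beta=\eps/4$, all $|\ip{v_i}x|$ are at most $n$. By Lemma~\ref{lem:moments}(d), some nonzero $z=\sum_i\gamma_iv_i$ is orthogonal to all eigenvectors of $\E[\one_{A'}xx^\top]$ with eigenvalue below $\eps/8$. Then
\[
\tfrac\eps8\|z\|^2\le\E\bigl[\one_{A'}\ip zx^2\bigr]\le n^2\|\gamma\|_1^2 .
\]
So the vector $v_i$ with the largest $|\gamma_i|$ is within distance $n(D+1)\sqrt{8/\eps}\le n^3$ of the span of the other $D$. Let $V_{\mathcal S}$ be this span. By maximality of the volume, no vector of $\mathcal S$ is farther from it. Exhaustive search finds $V_{\mathcal S}$ in time $|\mathcal S|^{O(D)}\mathrm{poly}(n)$.

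\emph{The search.} Let $\bar m=\tO(\kappa^3)$ be the value of $m(w)$ when $p(w)=1$.

\begin{algorithm}[H]
\caption{Computing $V(A)$}\label{alg:skip}
\begin{algorithmic}[1]
\STATE Set $\mathcal S=\emptyset$.
\STATE Set $G=I+\sum_{v\in\mathcal S}vv^\top$ and $V=U+V_{\mathcal S}$.
\STATE Enumerate all subspaces $V'$ obtained from $V$ by $6\sigma$ successive applications of $\mathcal N_{\bar m}$.
\STATE If some $V'$ contains an admissible $v$ with $v^\top G^{-1}v>1$, add $v$ to $\mathcal S$ and go to line 2.
\RETURN $V$.
\end{algorithmic}
\end{algorithm}

The admissible vectors of $V'$ form a finite union of polytopes. Their facets lie on the $2Q+2d$ hyperplanes $\ip vx=\pm n$, for $x\in X$, and $v_i=\pm2^L$. The function $v^\top G^{-1}v$ is convex, so line 4 only needs to examine $n^{O(\dim V')}$ vertices.

Each addition at least doubles $\det G$, while $\det G\le(1+|\mathcal S|\,n4^L)^n$. Hence $|\mathcal S|\le3n^3$, and the running time is as stated. It also follows that every $v$ with $v^\top G^{-1}v\le1$ is within distance $\sqrt{1+|\mathcal S|n^6}\le n^5$ of $V$.

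\emph{Correctness.} Let $w$ be as in the statement, and let $V$ be the output. We show by induction that $w_i=2^{i-L}w$ is within distance $n^5+1$ of $V$, for $0\le i\le L$. The base case holds because $\|w_0\|\le1$.

If the claim holds for $w_{i-1}$, then $\dist(2^{-6\sigma}w_i,V)\le1$. By Lemma~\ref{lem:denoise}, one of the enumerated subspaces has $\dist(w_i,V')\le1$. The projection $v=\pi_{V'}w_i$ satisfies $|\ip vx|\le1+\sqrt n$ wherever $|\ip wx|\le1$. So $v$ is admissible, by (R3). Since the algorithm stopped, $v^\top G^{-1}v\le1$, and the claim follows for $w_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:list}}

Fix a flat $w$, and put $w_i=2^{i-L}w$ for all integers $i\le L$. We maintain an index $i$ and a subspace $V\supseteq U$ with $\dist(w_i,V)\le1$, starting from $i=0$ and $V=U$. While $i<L$, perform the following \emph{stage}.
\begin{enumerate}
\item Choose the chart of Lemma~\ref{lem:chart}(c) for $w_i$. Its domain $A$ has mass at least $\eps/2$, and $|\ip{w_i}x|\le n^2$ on $A$.
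\item Let $i'\le L$ be the largest index with $\mu(A\cap\{|\ip{w_{i'}}x|>1\})\le\beta$. Then $i'\ge i-2\sigma$. By Lemma~\ref{lem:skip}, $\dist(w_{i'-6\sigma},V(A))\le1$.
\item Starting from $V(A)$ and the index $i'-6\sigma$, apply Lemma~\ref{lem:denoise} repeatedly, with $m=m(w_j)$ at index $j$. Stop at the index $i^+=\min(L,\,i'+2\sigma+1)$, and continue with $i^+$ and the resulting subspace.
\end{enumerate}
We have $i^+>i$, and a stage makes at most $8\sigma+1$ denoising steps. All the subspaces have dimension $D+\dim U+O(\sigma)=\tO(\kappa)$.

Suppose that $i^+<L$. By maximality of $i'$, a subset of $A$ of mass more than $\beta$ has $|\ip{w_{i'+1}}x|>1$. These points satisfy $|\ip{w_i}x|\le n^2<|\ip{w_{i^+}}x|$. Such sets are disjoint for different stages. So there are at most $1+1/\beta=\tO(\kappa)$ stages.

The values $i^+$ strictly increase, so each index $j$ is used by $O(\sigma)$ stages. Each point contributes to $p(w_j)$ for $O(\sigma)$ indices. Therefore the sum of $p(w_j)$ over all denoising steps is $O(\sigma^2)$. The sum of $\dim V+m$ over all choices of charts and all denoising steps is then
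\[
\tO(\kappa)\cdot\tO(\kappa^2)+\tO(\kappa^3)\cdot O(\sigma^2)=\tO(\kappa^3).
\]

The final subspace is determined by the charts, the numbers of steps, the values of $m$, and the chosen members of the lists $\mathcal N_m$. The indices themselves are not needed. Thus it has a description of $\tO(\kappa^3)$ bits. We enumerate all descriptions of this length, discarding those that violate the bounds on the dimension or on $\mu(A)$. \qed

\section{Constructing the Features}\label{sec:features}

We now prove Proposition~\ref{prop:features}. Run the routing tree. Whenever a block is complete, run the algorithm of Proposition~\ref{prop:list} on it, cut off at its time and size bounds. Let $\bar\nu=\tO(\kappa)$ bound the dimensions of the listed subspaces, and put
\[
B=20(\bar\nu+1)\sqrt n/\delta=\tO(\kappa^3).
\]
Let $S$ be the polynomial of Lemma~\ref{lem:poly} with $\gamma=1/B$ and $\eta=n^{-3}$. Its degree is $\tO(\kappa^3)$.

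\paragraph{The features.}
A feature is indexed by:
\begin{itemize}
\item a node, one of its phases, and a block of that phase;
\item a subspace $V$ from the list of an earlier block of the phase;
\item a chart of $V$, whose anchors are default vectors or sample points of earlier blocks of the phase;
\item a monomial of degree at most $\deg S$ in the coordinates of $\xi(x)=\bigl(c(x)/2,\ y(x)/((2\nu+1)\sqrt n)\bigr)$, where $\nu=\dim V$.
\end{itemize}
Its value at time $t$ is the monomial evaluated at $\xi(x_t)$, provided that $x_t$ stays in the given block and lies in the domain of the chart. Otherwise, or if the index names something that does not exist, the value is $0$.

The values lie in $[-1,1]$ and depend only on $x_1,\dots,x_t$ and the random draws made so far. By Propositions~\ref{prop:route} and~\ref{prop:list}, there are $N=\exp(\tO(\kappa^3))$ indices, and the running time is as stated. From now on, assume that all complete blocks are regular.

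\paragraph{Decomposing a halfspace by scale.}
Fix a halfspace $\sign Z$, where $Z=\ip wx$ and $1\le|Z|\le2^J$ with $J=O(n\log n)$. Extend $S$ by $\sign(z)$ outside $[-1,1]$, and define
\[
\psi_j(z)=S\Bigl(\frac z{2^jB}\Bigr)-S\Bigl(\frac z{2^{j+1}B}\Bigr)\quad(0\le j<J),\qquad\psi_J(z)=S\Bigl(\frac z{2^JB}\Bigr).
\]
Since $S$ is odd and nondecreasing, each $\psi_j(Z)$ is zero or has the sign of $Z$. Their sum is $S(Z/B)$, whose magnitude is in $[1-\eta,1]$. So the sum of any subset of them lies between $0$ and $\sign Z$.

Call $x$ \emph{$j$-low} if $|Z|\le2^{j+1}$. If $x$ is not $j$-low, then $|\psi_j(Z)|\le\eta$.

\paragraph{Choosing a chart for each scale.}
Fix a phase and work in its coordinates. Let $w^{(j)}=\delta2^{-j-2}w$. By Proposition~\ref{prop:route}(b), $\|w^{(j)}\|\le2^L$. So $w^{(j)}$ is flat for any block in which at least an $\eps$ fraction of the points are $j$-low.

Take the first complete block of this kind, if there is one, and call it \emph{bad}. Its list contains a subspace $V_j$ with $\dist(w^{(j)},V_j)\le1$. In all later blocks of the phase, we say that scale $j$ is \emph{available}.

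Start with the default chart of $V_j$. Whenever the sample of a later block contains a $j$-low point outside the current domain, call that block bad as well, and swap the point into the chart for subsequent blocks. The chart remains valid for $w^{(j)}$, and there are at most $2n^3$ swaps by Lemma~\ref{lem:chart}(a). Finally, call the last, incomplete block bad. In total, a phase has at most $n^5$ bad blocks.

\paragraph{The approximant.}
On dropped points and in bad blocks, set $F=0$. In any other block, let $A_j$ be the current domain for scale $j$, and set
\[
F(x)=\sum_{j\text{ available}}\one_{A_j}(x)\,\psi_j(Z).
\]
Then $F$ lies between $0$ and $\sign Z$, so $|F|\le1$ and $|F-\sign Z|\le1$.

On $A_j$, Lemma~\ref{lem:chart}(b) gives $|Z|\le2^jB$. There $\psi_j(Z)$ is a polynomial in $Z/(2^jB)$ of degree at most $\deg S$, bounded by $1$ on $[-1,1]$. Its coefficients have total magnitude $2^{O(\deg S)}$, as one sees from its Chebyshev expansion. By~\eqref{eq:chart}, $Z/(2^jB)$ is a linear form in $\xi(x)$ whose coefficients have total magnitude at most $\sqrt n$. So each term of $F$ is a combination of features with $\ell_1$ norm $n^{O(\deg S)}$. Summing over nodes, phases, blocks and scales gives $F(x_t)=\ip\lambda{\phi_t}$ with $\|\lambda\|_1\le W=\exp(\tO(\kappa^3))$.

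\paragraph{The error.}
Consider a block that is not bad. If some scale is unavailable, let $j^*$ be the largest one. Fewer than an $\eps$ fraction of the points are $j^*$-low, since otherwise the block would be bad. For each available $j$, at most a $2n^{-3}$ fraction of the points are $j$-low and outside $A_j$, by (R3).

For every other point, each term missing from $F$ has magnitude at most $\eta$. So the average of $|F-\sign Z|$ over the block is at most
\[
\eps+2(J+1)n^{-3}+(J+2)\eta\le2\eps .
\]

If $T'$ points stay during a phase, then each of its blocks contains at most $M_0+2T'/Q$ points. A node has at most $n$ phases and drops at most $n$ points. By Proposition~\ref{prop:route}(a), the number of points that are dropped or lie in bad blocks is at most
\[
\exp\bigl(O(\kappa^3\log^2n)\bigr)\cdot M_0+2n^5T/Q .
\]
This is at most $\eps T$ once $T\ge T_0=\exp(\tO(\kappa^3))$. The total error is at most $3\eps T$. \qed

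\section{Discussion}

Halfspaces over the cube can be learned agnostically, against an adversary who controls both inputs and labels, in time $2^{\tO(n^{3/4})}$. We do not claim that the exponent $3/4$ is optimal. It balances the depth $n/\kappa$ of the routing tree against several costs of order $\kappa^3$, among them the term $j=3$ in~\eqref{eq:var}. Reaching the exponent $1/2$, known for realizable statistical learning~\cite{APS}, appears to require online control of moments of all orders. The dependence on $\eps$ is also open: our running time is exponential in a power of $1/\eps$, so the method does not give regret of order $\sqrt T$ at subexponential horizons.

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:f}
There are an odd entire function $f$ and an absolute constant $C_f\ge1$ such that, on the real line:
\begin{itemize}
\item $f'\ge0$ everywhere, and $f'\ge4/5$ on $[-1,1]$;
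\item $|f^{(j)}|\le3\cdot2^{j-1}$ for all $j\ge1$;
\item $|f^{(j)}(z)|\le C_f\min(|z|,1)$ for $j\in\{0,2,3,4\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q(z)=(4\sinc(z/2)-\sinc z)/3$, where $\sinc z=(\sin z)/z$, and let $f(z)=\int_0^zq^2$. On $[-1,1]$ we have $q\ge17/18$, which gives the first claim.

The function $q$ is the Fourier transform of a signed measure on $[-1,1]$ of total variation at most $5/3$. So $q^2$ is the transform of a measure on $[-2,2]$ of total variation less than $3$. This gives the second claim.

Finally, $f$ is bounded because $q$ is square integrable. Since $q(z)=1+O(z^4)$, the functions $f,f'',f''',f''''$ vanish at $0$. They are bounded and Lipschitz, which gives the third claim.
\end{proof}

\begin{lemma}\label{lem:poisson}
There is an explicit set of $O(n^2)$ vectors in $\R^d$ such that, for every $r$ with $\|r\|\le1$, some random vector $g$ on this set has $\E g=r$ and $\E gg^\top=3I$.

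Let $g_1,\dots,g_K$ be independent copies of $g$, with $K\sim\mathrm{Poisson}(m)$. For an entire function $F$ with $|F^{(i)}(0)|\le C^{i+1}$ for some $C$, put
\[
\hat F(x)=\sum_{i=0}^KF^{(i)}(0)\,m^{-i}\,e_i\bigl(\ip{g_1}x,\dots,\ip{g_K}x\bigr).
\]
Then $\E\hat F(x)=F(\ip rx)$, and for any two such functions,
\[
\mathrm{Cov}\bigl(\hat F_1(x),\hat F_2(x')\bigr)=\sum_{j\ge1}\frac{(3\ip x{x'}/m)^j}{j!}\,F_1^{(j)}(\ip rx)\,F_2^{(j)}(\ip r{x'}).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be uniform on a $4$-wise independent family of $O(n^2)$ sign vectors~\cite{ABI}. For a unit vector $y$ we have $\E\ip y\zeta^2=1$ and $\E\ip y\zeta^4\le3$. H\"older's inequality then gives $\E|\ip y\zeta|\ge1/\sqrt3$, as in~\cite{Berger}. This expectation is the support function of the convex set $\{\E[c(\zeta)\zeta]:|c|\le1\}$, so the set contains $r/\sqrt3$. Take $g=\pm\sqrt3\,\zeta$, where the sign has conditional mean $c(\zeta)$.

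For $F(z)=e^{tz}$ we have $\hat F(x)=\prod_l(1+t\ip{g_l}x/m)$. The Poisson identity $\E\prod_{l\le K}(1+Y_l)=\exp(m\E Y_1)$ gives, for $F_1(z)=e^{tz}$ and $F_2(z)=e^{t'z}$,
\[
\E\bigl[\hat F_1(x)\hat F_2(x')\bigr]=\exp\bigl(t\ip rx+t'\ip r{x'}+3tt'\ip x{x'}/m\bigr).
\]
This proves both formulas for exponentials. Comparing coefficients of $t$ and $t'$ proves them for polynomials. The general case follows by dominated convergence, since $\prod_l(1+C|\ip{g_l}x|/m)$ has a finite second moment.
\end{proof}

\begin{lemma}\label{lem:poly}
For $\gamma,\eta\in(0,1/2)$ there is an odd polynomial $S$ of degree $O(\gamma^{-1}\log(1/(\gamma\eta)))$ that is nondecreasing on $[-1,1]$, with $S(1)=1$ and $S(\gamma)\ge1-\eta$.
\end{lemma}

\begin{proof}
Let $q(t)=T_r(1+\gamma^2-t^2)^2$, where $T_r$ is the Chebyshev polynomial of degree $r$, and let $S(z)=\int_0^zq\big/\int_0^1q$. On $[\gamma,1]$ we have $q\le1$. On $[0,\gamma/2]$, the bound $T_r(1+y)\ge\frac12(1+\sqrt{2y})^r$ gives $q\ge e^{r\gamma}/4$. Hence $1-S(\gamma)\le8e^{-r\gamma}/\gamma$, which is at most $\eta$ for $r=\lceil\gamma^{-1}\ln(8/(\gamma\eta))\rceil$.
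\end{proof}

\end{document}
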